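\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tabularx}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\hh}{\mathbf h}
\allowdisplaybreaks

\title{Exact Worst-Case Synchronization Rates of Delayed Heterogeneous Networks under Recovery-Window Hybrid Control on Switching Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang recently gave sufficient conditions for exponential leader-follower synchronization of delayed heterogeneous networks in which a recovery window cancels the delayed error channel after each delayed impulse. For the same controller on switching undirected graphs, we determine the exact worst-case rate over all networks with prescribed nodewise Lipschitz-type constants. This yields a necessary and sufficient condition for that class. It needs no bound on the delay derivative, no dwell time, no suspension of switching, no relation between the state and execution delays, and no contractivity of the impulses. We then allow the cancellation to be partial or absent. Suppose that each sample is taken more than one delay bound after the preceding impulse, and that the node constants satisfy growth conditions, which hold when the one-sided Lipschitz constants are nonnegative. The exact rate over all measurable delays within the bound is then given by the largest eigenvalue of one explicit symmetric matrix per topology. An example with node-dependent delays shows that this formula can fail without the growth conditions.
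\end{abstract}

\section{Introduction}

Impulsive control synchronizes a network through corrections at isolated instants. State delay complicates this task because an impulse changes the present error and leaves its history intact. Heterogeneous nodes and switching graphs add further uncertainty. Criteria that cover all these effects are usually only sufficient. When such a criterion fails, the designer cannot tell whether the controller or the estimate is at fault.

Several lines of work address parts of the problem. Berezansky and Braverman stabilize scalar linear delay equations by a comparison over one impulse interval \cite{bb}. Liu and Zhang \cite{lz} and Zhang and Braverman \cite{zb} give Lyapunov-Krasovskii conditions for systems with delayed impulses. Liu and Hill treat nonidentical nodes with coupling delays \cite{lh}. He et al.\ develop distributed impulsive control for heterogeneous networks and for network-induced delays \cite{he15,he17}. Astri, Saleem, and Zhang study event-triggered pinning with actuation delays \cite{asz}. For a given linear time-invariant system, Briat, Ferrante, and Prieur give operator-theoretic stability conditions that also cover delays \cite{bfp}.

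The closest result is the main theorem of Wang \cite{wang}, obtained there as a case study for a mathematical agent. It combines self-triggered delayed impulses with a \emph{recovery window}, during which feedback cancels the delayed error channel. The model and the window studied below come from that paper. Its conditions are sufficient only, and it notes that exact cancellation is hard to implement. We address both points. Table~\ref{tab} compares the results.

\begin{table}[ht]
\caption{Hypotheses and conclusions. Here $\bar h$ bounds the state delay, $\tau$ is the execution delay, and $\Phi_k$ is the time from an impulse to the next sample.}
\label{tab}
\centering\small
\begin{tabularx}{\linewidth}{@{}lXXX@{}}
\hline
 & Wang \cite{wang} & Theorem~\ref{thm:main} & Theorem~\ref{thm:partial}\\
\hline
State delay & common, $\dot h\le\delta<1$ & measurable & measurable\\
Switching & dwell time, mode hold & arbitrary & arbitrary\\
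Timing & $\tau\ge\bar h$, $\Phi_k>\bar h$ & $\tau\ge0$, $\Phi_k>0$ & $\tau\ge0$, $\Phi_k>\bar h$\\
Cancellation & exact & exact & exact, partial, or none\\
Node condition & matrix inequality & none beyond Lipschitz & growth conditions\\
Rate & lower bound & exact worst case & exact worst case\\
\hline
\end{tabularx}
\end{table}

This paper makes three contributions.
\begin{itemize}
\item[(1)] With the full window, we find the exact worst-case rate over all networks with given node constants (Theorem~\ref{thm:main}). On undirected graphs, neither switching nor aperiodic triggering is worse than the worst fixed graph with periodic triggering. The theorem of \cite{wang} follows with a strictly larger rate, and the certified range of impulse gains can grow by a factor proportional to the network size.
\item[(2)] With partial or no cancellation, we find the exact worst-case rate in closed form, provided that $\Phi_k>\bar h$ and two growth conditions hold (Theorem~\ref{thm:partial}). Under these hypotheses the result also covers the usual distributed impulsive controller, when it has no execution delay and its jump matrices are positive semidefinite.
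\item[(3)] For the nonlinear example of \cite{wang}, where the rate $0.40$ was certified, we obtain the exact worst-case rate, approximately $0.825$. We also certify the rate $0.66$ with the window removed.
\end{itemize}
We know of no earlier exact criterion for these classes. Necessity refers to the class of networks sharing the given constants. A particular member may converge faster.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:results} contains the theorems, proofs, and examples. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}\label{sec:problem}

\subsection{Network and Controller}

Fix a positive definite $P\in\R^{n\times n}$ and write $\langle x,y\rangle=x^{\mathsf T}Py$ and $|x|^2=\langle x,x\rangle$. For stacked vectors in $\R^{Nn}$ the same symbols refer to $I_N\otimes P$. The spectral norm of a matrix is $\|\cdot\|$. The diagonal entries of a diagonal matrix $G$ are $G_i$.

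The leader and the $N$ followers obey
\begin{align*}
\dot s(t)&=-Cs(t)+Af(s(t))+Bg(s(t-h_0(t))),\\
\dot x_i(t)&=-C_ix_i(t)+A_if(x_i(t))+B_ig(x_i(t-h_i(t)))+u_i^c(t),\qquad t\ne t_k .
\end{align*}
The sampling instants $s_k$ and impulse instants $t_k$ satisfy
\[
t_k=s_k+\tau,\qquad s_{k+1}=t_k+\Phi_k,\qquad \tau\ge0 .
\]
Put $e_i=x_i-s$, $\Delta f_i=f(x_i)-f(s)$, and $\Delta g_i=g(x_i)-g(s)$. The controller of \cite{wang}, written for node-dependent delays, is
\begin{align*}
u_i^c(t)={}&(C_i-C)s(t)+(A-A_i)f(s(t))+Bg(s(t-h_0(t)))-B_ig(s(t-h_i(t)))\\
&-K_ie_i(t)-(1-q(t))B_i\Delta g_i(t-h_i(t)),\\
x_i(t_k)-x_i(t_k^-)={}&[(M_k\otimes I_n)e(s_k^-)]_i-e_i(t_k^-).
\end{align*}
It produces the error system
\begin{equation}\label{eq:error}
\begin{aligned}
\dot e_i(t)&=-(C_i+K_i)e_i(t)+A_i\Delta f_i(t)+q(t)B_i\Delta g_i(t-h_i(t)),\\
e(t_k)&=(M_k\otimes I_n)e(s_k^-).
\end{aligned}
\end{equation}

We set $q=1$ on $[s_0,t_0)$ and $q(t)=q_0(t-t_k)$ on $[t_k,t_{k+1})$. The profile $q_0:[0,\infty)\to[0,1]$ is measurable and equals $1$ on $[\bar h,\infty)$, where $\bar h>0$. The \emph{full window} is the case $q_0=0$ on $[0,\bar h)$. The case $q_0\equiv1$ has no window.

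\begin{assumption}\label{ass:nodes}
The functions $f,g$ are globally Lipschitz. The constants $\nu_i\in\R$ and $b_i\ge0$ satisfy, for all $x,y\in\R^n$,
\begin{align*}
\bigl\langle x-y,\,-(C_i+K_i)(x-y)+A_i(f(x)-f(y))\bigr\rangle&\le\nu_i|x-y|^2,\\
|B_i(g(x)-g(y))|&\le b_i|x-y|.
\end{align*}
\end{assumption}

Such constants exist for every network with Lipschitz $f$ and $g$.

\begin{assumption}\label{ass:signals}
The delays are measurable with values in $[0,\bar h]$, and $\hh=(h_1,\dots,h_N)$ takes values in a nonempty set $\Omega\subset[0,\bar h]^N$. Each $\Phi_k$ lies in a compact set $\mathcal T\subset(0,\infty)$. Each $M_k$ lies in a compact set $\mathcal M$ of symmetric positive semidefinite matrices, at least one of which has a positive diagonal.
\end{assumption}

A common delay corresponds to $\Omega_{\rm c}:=\{(h,\dots,h):0\le h\le\bar h\}$. Let $L_r$ be Laplacians of undirected graphs, and let $D\succeq0$ be a diagonal pinning matrix. The choice in \cite{wang} is $M_k=\mu_k(L_{r_k}+D)$ with $\mu_k>0$. Another admissible choice is
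\begin{equation}\label{eq:distributed}
\tau=0,\qquad M_k=I_N-\mu_k(L_{r_k}+D),\qquad 0<\mu_k\|L_{r_k}+D\|<1 .
\end{equation}
This is distributed impulsive control of the type used in \cite{he15}. Its impulses use the leader's state only at pinned nodes.

Initial histories are continuous. The error history on $[s_0-\bar h,s_0]$ is denoted by $\phi$, and $\|\phi\|_{\bar h}=\max|\phi|$. Since $t_{k+1}-t_k\ge\min\mathcal T>0$, there is no Zeno behavior. Picard iteration between impulses gives a unique global right-continuous Carath\'eodory solution.

\subsection{Source Result}\label{sec:source}

The main theorem of \cite{wang} assumes the full window, a common absolutely continuous delay with $\dot h\le\delta<1$, and $\tau\ge\bar h$. Switching has average dwell time $T_a$ and is suspended on each $[s_k,t_k+\bar h]$. The trigger gives $\Phi_k=(a_k+\bar\lambda\tau)/(\bar\lambda+\rho)$, with $\bar\lambda\ge0$ and $\rho>0$. Its three conditions provide the following.
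\begin{enumerate}[label=(S\arabic*)]
\item A matrix inequality for each mode supplies matrices $P_r\succ0$ and constants $\widetilde\chi_{\max}\ge1$, $\beta_+\ge0$, and $0\le\bar\lambda_1\le\bar\lambda$. The flow and phase-transition estimates in \cite{wang} hold follower by follower, and the flow does not depend on the mode. With $P=P_r$ for any fixed $r$, they give
\[
|e_i(s_{k+1}^-)|\le\gamma_k|e_i(t_k)|,\qquad
\gamma_k^2:=\widetilde\chi_{\max}e^{\beta_+\bar h+\bar\lambda_1(\Phi_k-\bar h)} .
\]
\item $\|M_k\|^2\le\eta_k<1$, and the Lyapunov matrices of different modes agree up to a factor $\mu\ge1$.
\item $a_k>\rho\bar h$. With $\widetilde c_k=-\ln(\eta_k\widetilde\chi_{\max})-\beta_+\bar h$, there are $\alpha_0,\varphi_0>0$ such that
\[
\sum_{u\le t_k<t}\bigl[(\bar\lambda+\rho)\tau-\widetilde c_k\bigr]
\le\varphi_0-\Bigl(\alpha_0+\bar\lambda+\frac{\ln\mu}{T_a}\Bigr)(t-u),\qquad t\ge u\ge s_0 .
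\]
As shown there, this forces $\bar h<\Phi_k\le\Phi_{\max}$ for a finite $\Phi_{\max}$.
\end{enumerate}
The conclusion is synchronization at the rate $\alpha_{\rm eff}/2$, where $\alpha_{\rm eff}=\alpha_0+\bar\lambda-\bar\lambda_1$.

\subsection{Problem Studied Here}

Fix the data $P,\nu_i,b_i,\bar h,\tau,q_0,\Omega,\mathcal T,\mathcal M$. A rate $\alpha>0$ is \emph{guaranteed} if there is a constant $C_{\rm GE}$ such that
\begin{equation}\label{eq:GE}
|e(t)|\le C_{\rm GE}\|\phi\|_{\bar h}\,e^{-\alpha(t-s_0)},\qquad t\ge s_0,
\end{equation}
for all histories and all networks, delays, and sequences $\Phi_k,M_k$ allowed by Assumptions~\ref{ass:nodes} and~\ref{ass:signals}. The problem is to find all guaranteed rates.

For necessity we use a single network. Take $f=g=\mathrm{id}$, $A_i=0$, $C_i+K_i=-\nu_iI_n$, and $B_i=b_iI_n$. It satisfies Assumption~\ref{ass:nodes}, and its error flow is
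\begin{equation}\label{eq:linear}
\dot e_i(t)=\nu_ie_i(t)+q(t)b_ie_i(t-h_i(t)).
\end{equation}

Throughout, we write
\begin{gather*}
y_k:=e(s_k^-),\qquad v_k:=e(t_k)=(M_k\otimes I_n)y_k,\\
\bar\Phi:=\max\mathcal T,\qquad \bar T:=\tau+\bar\Phi,\qquad
\bar m:=\max_{M\in\mathcal M}\|M\|,\qquad
\Theta:=\max_ie^{(|\nu_i|+b_i)\bar T}.
\end{gather*}

\section{Exact Synchronization Rates}\label{sec:results}

\subsection{Key Idea: Sector Inequality}

The followers evolve independently between impulses, so each can keep its own scalar estimate. The first lemma is the standard comparison principle for this purpose.

\begin{lemma}\label{lem:comparison}
The function $\xi=|e_i|$ satisfies, almost everywhere,
\begin{equation}\label{eq:scalar}
\dot\xi(t)\le\nu_i\xi(t)+q(t)b_i\xi(t-h_i(t)).
\end{equation}
More generally, let $\xi$ and $Y$ be locally absolutely continuous on $[t',t'')$, where $\xi$ satisfies \eqref{eq:scalar} and $Y$ satisfies the reverse inequality. Suppose that $\xi\le Y$ at $t'$ and at every point $t-h_i(t)<t'$ with $t\in[t',t'')$ and $q(t)\ne0$. Then $\xi\le Y$ on $[t',t'')$.
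\end{lemma}
\begin{proof}
Where $e_i\ne0$, differentiate $|e_i|^2$ and use Assumption~\ref{ass:nodes}. At almost every zero of $e_i$ we have $\dot\xi=0$, while the right side of \eqref{eq:scalar} is nonnegative. For the second claim, $w=\max\{\xi-Y,0\}$ satisfies $w(t)\le(|\nu_i|+b_i)\int_{t'}^t\max_{[t',u]}w\dd u$. Gronwall's inequality gives $w=0$.
\end{proof}

Comparison with $\|\phi\|_{\bar h}\exp[(|\nu_i|+b_i)\max\{t-s_0,0\}]$ yields
\begin{equation}\label{eq:initial}
|e_i(t)|\le\Theta\|\phi\|_{\bar h},\qquad s_0-\bar h\le t<t_0 .
\end{equation}

Multiplying the largest node gain by $\|M_k\|$ would lose the position of each node in the graph. We instead join the scalar estimates by a sector inequality.

\begin{lemma}\label{lem:sector}
Let $M\succeq0$, let $G\succ0$ be diagonal, and let $v=(M\otimes I_n)y$. The eigenvalues of $GM$ are real and nonnegative, $\lmax(GM)$ is nondecreasing in each $G_i$, and
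\begin{equation}\label{eq:sector}
\sum_{i=1}^NG_i|v_i|^2\le\lmax(GM)\,\langle v,y\rangle .
\end{equation}
\end{lemma}
\begin{proof}
The matrices $GM$ and $M^{1/2}GM^{1/2}$ have the same eigenvalues. This proves the first two claims and gives $MGM\preceq\lmax(GM)M$. Take the Kronecker product with $P$ and evaluate both quadratic forms at $y$.
\end{proof}

\begin{remark}
For sets of symmetric matrices, and more generally for sets closed under transposition, the joint spectral radius is attained by products of length at most two \cite{jb,pw}. The proof of Theorem~\ref{thm:main} is a nonlinear version of this effect. The proof of Theorem~\ref{thm:partial} combines \eqref{eq:sector} with a storage function, as in dissipativity theory \cite{willems}.
\end{remark}

\subsection{Main Theorem}

For a measurable $\hh:[0,\bar T]\to\Omega$, define the diagonal matrices $G^{\hh}(u)$ and $\bar G(u)$, $0\le u\le\bar T$, as follows. Put $G_i^{\hh}(u)=\bar G_i(u)=e^{\nu_iu}$ for $u\le\bar h$. For $u>\bar h$, let
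\[
\dot G_i^{\hh}(u)=\nu_iG_i^{\hh}(u)+b_iG_i^{\hh}(u-h_i(u)),\qquad
\dot{\bar G}_i(u)=\nu_i\bar G_i(u)+b_i\max_{[u-\bar h,u]}\bar G_i .
\]
Lemma~\ref{lem:comparison} gives $e^{\nu_iu}\le G_i^{\hh}(u)\le\bar G_i(u)\le\Theta$. Define
\begin{equation}\label{eq:alphastar}
\alpha^\star:=\inf_{\hh,\ \Phi\in\mathcal T,\ M\in\mathcal M}
\frac{-\ln\lmax\bigl(G^{\hh}(\Phi)M\bigr)}{\tau+\Phi},
\end{equation}
with $-\ln0=+\infty$.

For a given network, delay, and schedule, call diagonal matrices $G_k\succ0$ a \emph{gain sequence} if every solution satisfies $|y_{k+1,i}|\le G_{k,i}|v_{k,i}|$ for all $k$ and $i$. For such a sequence put
\[
c_k:=\sqrt{\lmax(G_kM_k)\,\lmax(G_kM_{k+1})}.
\]

\begin{theorem}\label{thm:main}
Consider \eqref{eq:error} with the full window under Assumptions~\ref{ass:nodes} and~\ref{ass:signals}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The matrices $G^{\hh(t_k+\cdot)}(\Phi_k)$ form a gain sequence. If some gain sequence satisfies
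\begin{equation}\label{eq:cumulative}
\prod_{j<k}c_j\le e^{\varphi-\alpha(t_k-t_0)},\qquad k\ge0,
\end{equation}
with $\alpha>0$ and $\varphi\ge0$, then \eqref{eq:GE} holds for that network, delay, and schedule, with $C_{\rm GE}=\Theta e^{2\alpha\bar T}\max\{\sqrt N,\bar me^{\varphi}\}$.
\item A rate $\alpha>0$ is guaranteed if and only if $\alpha\le\alpha^\star$. In particular, some rate is guaranteed if and only if
\[
\sup_{\hh,\Phi,M}\lmax\bigl(G^{\hh}(\Phi)M\bigr)<1 .
\]
Every $\alpha>\alpha^\star$ already fails for \eqref{eq:linear} with constant $M_k$, constant $\Phi_k$, and a periodic delay.
\item Replacing $G^{\hh}$ by $\bar G$ in \eqref{eq:alphastar} gives a lower bound for $\alpha^\star$. It equals $\alpha^\star$ if $\Omega=[0,\bar h]^N$. It also equals $\alpha^\star$ if $\Omega\supset\Omega_{\rm c}$ and one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the pairs $(\nu_i,b_i)$ are all equal;
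\item $\nu_i\ge0$ for all $i$, in which case $\bar G_i(u)=e^{\nu_iu+b_i\max\{u-\bar h,0\}}$;
\item $\nu_i+b_ie^{-\nu_i\bar h}\le0$ for all $i$, in which case
\begin{equation}\label{eq:series}
\bar G_i(u)=\sum_{j=0}^{\lfloor u/\bar h\rfloor}\frac{b_i^j(u-j\bar h)^j}{j!}\,e^{\nu_i(u-j\bar h)} .
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $t\in[t_k,t_{k+1})$ and $q(t)\ne0$, then $t-h_i(t)\ge t_k$. No value before $t_k$ enters the flow, so Lemma~\ref{lem:comparison} gives
\begin{equation}\label{eq:node}
|e_i(t_k+u)|\le G_i^{\hh(t_k+\cdot)}(u)\,|v_{k,i}|\le\Theta|v_{k,i}|,\qquad 0\le u<\tau+\Phi_k .
\end{equation}
Letting $u\uparrow\Phi_k$ proves the first claim.

Now let $G_k$ be any gain sequence, and put $V_k:=\langle v_k,y_k\rangle=y_k^{\mathsf T}(M_k\otimes P)y_k\ge0$. The Cauchy-Schwarz inequality and two applications of \eqref{eq:sector}, both with the weight $G_k$, give
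\begin{align*}
V_{k+1}&\le\sum_iG_{k,i}|v_{k+1,i}|\,|v_{k,i}|\\
&\le\Bigl(\sum_iG_{k,i}|v_{k+1,i}|^2\Bigr)^{1/2}\Bigl(\sum_iG_{k,i}|v_{k,i}|^2\Bigr)^{1/2}
\le c_k\sqrt{V_{k+1}V_k}.
\end{align*}
Hence $V_{k+1}\le c_k^2V_k$. We also have $V_0\le\bar m\|\phi\|_{\bar h}^2$, and \eqref{eq:sector} with $G=I_N$ gives $|v_k|^2\le\bar mV_k$. By \eqref{eq:node},
\[
|e(t)|\le\Theta\bar m\|\phi\|_{\bar h}\prod_{j<k}c_j,\qquad t_k\le t<t_{k+1}.
\]
On this interval $t-s_0\le t_k-t_0+2\bar T$. Together with \eqref{eq:cumulative} and \eqref{eq:initial}, this proves (a).

(b) For the gain sequence $G^{\hh(t_k+\cdot)}(\Phi_k)$, both eigenvalues in $c_k$ are at most $e^{-\alpha^\star(\tau+\Phi_k)}$. Since $\tau+\Phi_k=t_{k+1}-t_k$, condition \eqref{eq:cumulative} holds with $\varphi=0$ whenever $0<\alpha\le\alpha^\star$. The constant in (a) then depends only on $\alpha$ and the data.

Conversely, let $\alpha>\alpha^\star$. Choose $\hh,\Phi,M$ with $\lambda:=\lmax(G^{\hh}(\Phi)M)>e^{-\alpha(\tau+\Phi)}$. In \eqref{eq:linear}, take $M_k=M$ and $\Phi_k=\Phi$, and repeat the delay $\hh$ after every impulse. Then $e_i(t_k+u)=G_i^{\hh}(u)v_{k,i}$, so
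\[
y_{k+1}=\bigl(G^{\hh}(\Phi)M\otimes I_n\bigr)y_k .
\]
Take a constant history equal to an eigenvector for $\lambda$. Then $y_k=\lambda^ky_0$, and $e^{\alpha(s_k-s_0)}|y_k|\to\infty$. Thus \eqref{eq:GE} fails. The criterion for $\alpha^\star>0$ follows because $\tau+\Phi$ ranges over a compact subset of $(0,\infty)$.

(c) The lower bound follows from $G^{\hh}\preceq\bar G$ and Lemma~\ref{lem:sector}. For equality it suffices to find an admissible $\hh$ with $G^{\hh}=\bar G$. For $u\ge\bar h$, let $\theta_i(u)$ be the last maximizer of $\bar G_i$ on $[u-\bar h,u]$. If $u<u'$ and $\theta_i(u')<\theta_i(u)$, then both points lie in both intervals and give the same value, contrary to the choice of $\theta_i(u')$. So $\theta_i$ is nondecreasing and therefore measurable. Put $h_i(u)=u-\theta_i(u)$ for $u\ge\bar h$ and $h_i(u)=0$ otherwise. Then $G^{\hh}=\bar G$. This delay is admissible if $\Omega=[0,\bar h]^N$, and it is a common delay in case (i).

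In case (ii), every $\bar G_i$ is nondecreasing. The common delay $0$ attains the maximum and gives the stated formula. In case (iii), $\nu_i\le0$. Since $e^{-\nu_iu}\bar G_i(u)$ is nondecreasing, $\max_{[u-\bar h,u]}\bar G_i\le e^{-\nu_i\bar h}\bar G_i(u)$. Hence $\bar G_i$ is nonincreasing, and the common delay $\bar h$ attains the maximum. Termwise differentiation shows that \eqref{eq:series} solves the resulting equation.
\end{proof}

\begin{corollary}\label{cor}
Under the hypotheses of the main theorem of \cite{wang}, estimate \eqref{eq:GE} holds with
\[
\alpha=\frac12\left[\alpha_{\rm eff}+\frac{\ln\mu}{T_a}
+\frac{(\bar\lambda+\rho)\tau+\bar\lambda_1(\tau+\bar h)}{\tau+\Phi_{\max}}\right]>\frac{\alpha_{\rm eff}}2 .
\]
\end{corollary}
\begin{proof}
Take $\mathcal T=[\bar h,\Phi_{\max}]$ and $\mathcal M=\{M:0\preceq M\preceq I_N\}$. By (S1), $G_k=\gamma_kI_N$ is a gain sequence. By (S2), $c_j^2\le\gamma_j^2\sqrt{\eta_j\eta_{j+1}}$, so
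\[
\prod_{j<k}c_j^2\le\eta_0^{-1/2}\exp\sum_{j<k}\bigl[\bar\lambda_1(\Phi_j-\bar h)-\widetilde c_j\bigr].
\]
Apply (S3) with $u=t_0$ and $t=t_k$. Then use $\sum_{j<k}(\Phi_j-\bar h)=t_k-t_0-k(\tau+\bar h)$ and $k\ge(t_k-t_0)/(\tau+\Phi_{\max})$. This gives \eqref{eq:cumulative} with the stated $\alpha$. The inequality is strict because $\rho\tau>0$.
\end{proof}

\begin{remark}
The extremal solutions do not switch, so a dwell-time or mode-hold assumption cannot improve $\alpha^\star$. In cases (ii) and (iii) they have constant delay, so a bound on $\dot h$ cannot improve it either.

The gap to \cite{wang} can be arbitrarily large. Take a star with $N\ge3$ followers and unit weights, pin one leaf with weight $1$, and put $H=L+D$, $M_k=\mu_0H$, and $\Phi_k=\Phi$. In \eqref{eq:linear} let all $b_i=0$, let $e^{\nu_1\Phi}=N$ at the pinned leaf, and let $\nu_i=0$ elsewhere. Then
\[
\lmax(\bar G(\Phi)H)\le\|H\|+(N-1)H_{11}\le3N-1 .
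\]
Theorem~\ref{thm:main} therefore admits every $\mu_0\le1/(3N)$. On the other hand, (S1) forces $\gamma_k\ge N$, and the proof of Corollary~\ref{cor} shows that (S1)--(S3) force $\gamma_k\mu_0\|H\|<1$. As $\|H\|\ge N$, they require $\mu_0<N^{-2}$.
\end{remark}

\subsection{Partial or No Cancellation}

Without the full window, the history before an impulse drives the error after it. A follower is then described by two quantities, its reset value and its previous peak. The next lemma bounds the new peak by an expression that matches \eqref{eq:sector}.

\begin{lemma}\label{lem:storage}
Let $x,z\ge0$ and $0<\vartheta\le1$. Let $p\ge0$ satisfy $\int_0^{\bar h}p=1-\vartheta$. If $U\ge0$ is absolutely continuous, $U(0)=x$, and $\dot U\le p\max\{U,z\}$ almost everywhere, then
\begin{equation}\label{eq:storage}
U(\bar h)^2\le z^2+2x\Bigl(\frac x\vartheta-z\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
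The case $z=0$ follows by letting $z\downarrow0$, so by scaling we may take $z=1$. Let $\dot Z=\max\{Z,1\}$ and $Z(0)=x$. Scalar comparison gives $U(u)\le Z(\int_0^up)$, and hence $U(\bar h)\le Z_*:=Z(1-\vartheta)$. With $d=x-\vartheta$, the right side of \eqref{eq:storage} is $Q:=1+2d+2d^2/\vartheta$. We use
\[
e^{2a}\le\frac{1+a}{1-a}=1+2a+\frac{2a^2}{1-a},\qquad0\le a<1,
\]
which restates $a\le\operatorname{artanh}a$.

If $x\le\vartheta$, then $Z_*=1+d$, and $Z_*^2\le Q$.

If $\vartheta<x\le1$, then $Z$ reaches $1$ at time $1-x$, so $Z_*=e^d$. Since $\vartheta\le1-d$, the displayed inequality with $a=d$ gives $Z_*^2\le Q$.

If $x>1$, then $Z_*=xe^{1-\vartheta}$. With $a=1-\vartheta$ we obtain $Z_*^2\le x^2(2/\vartheta-1)=Q-(x-1)^2$.
\end{proof}

Put $\omega_i:=\nu_i+b_i$, and define diagonal matrices $E,F,R$ by
\[
E_i:=e^{\omega_i\bar T-b_i\bar h},\qquad
F_i:=e^{-\omega_i\tau}E_i,\qquad
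R_i:=b_iE_i\int_0^{\bar h}q_0(u)e^{-\nu_iu}\dd u .
\]
The cycle multiplier is
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{M\in\mathcal M}\lmax\bigl(F^{1/2}MF^{1/2}+R\bigr).
\end{equation}
Since some $M\in\mathcal M$ has a positive diagonal, $\Lambda>R_i$ for every $i$.

\begin{theorem}\label{thm:partial}
Consider \eqref{eq:error} with any profile $q_0$ under Assumptions~\ref{ass:nodes} and~\ref{ass:signals}. Suppose that $\min\mathcal T>\bar h$ and $\Omega\supset\Omega_{\rm c}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item No rate greater than $-\ln\Lambda/\bar T$ is guaranteed. In particular, no rate is guaranteed if $\Lambda\ge1$.
\item If $\Lambda<1$, the rate $-\ln\Lambda/\bar T$ is guaranteed, provided that for every $i$
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\nu_i+b_iq_0(u)\ge0$ for all $u\ge0$;
\item $E_i\ge\Lambda$.
\end{enumerate}
\end{enumerate}
Consequently, suppose that $\nu_i\ge0$ for all $i$, or that $q_0\equiv1$ and $\omega_i\bar T\ge b_i\bar h$ for all $i$. Then a rate $\alpha>0$ is guaranteed if and only if $\Lambda\le e^{-\alpha\bar T}$.
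\end{theorem}

\begin{proof}
(a) Use \eqref{eq:linear} with $\Phi_k=\bar\Phi$ and $M_k=M$, a maximizer in \eqref{eq:Lambda}. Fix $0<\varepsilon<\min\{\bar h,\bar\Phi-\bar h\}$. Let the common delay be $t-t_k+\varepsilon$ on each $[t_k,t_k+\bar h-\varepsilon)$ and zero elsewhere. Take the history $\phi_i(t)=e^{\omega_i(t-s_0)}y_{0,i}$.

On each $[s_k-\varepsilon,t_k)$ we have $\dot e_i=\omega_ie_i$. The delayed value used on $[t_k,t_k+\bar h-\varepsilon)$ is therefore $e_i(t_k-\varepsilon)=e^{\omega_i(\tau-\varepsilon)}y_{k,i}$. Variation of constants gives $y_{k+1}=((F^\varepsilon M+R^\varepsilon)\otimes I_n)y_k$, where
\[
F_i^\varepsilon=F_i\exp\Bigl(b_i\int_{\bar h-\varepsilon}^{\bar h}q_0\Bigr),\qquad
R_i^\varepsilon=b_iF_i^\varepsilon e^{\omega_i(\tau-\varepsilon)}\int_0^{\bar h-\varepsilon}q_0(u)e^{-\nu_iu}\dd u .
\]
The matrix $F^\varepsilon M+R^\varepsilon$ is similar to $(F^\varepsilon)^{1/2}M(F^\varepsilon)^{1/2}+R^\varepsilon$. Its largest eigenvalue $\Lambda_\varepsilon$ thus tends to $\Lambda$ as $\varepsilon\downarrow0$. If $\alpha>-\ln\Lambda/\bar T$, choose $\varepsilon$ with $\Lambda_\varepsilon e^{\alpha\bar T}>1$, and let $y_0$ be a corresponding eigenvector. Then $y_k=\Lambda_\varepsilon^ky_0$ violates \eqref{eq:GE}.

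(b) Condition (i) gives $\omega_i\ge0$. Fix a solution. We first construct numbers $\zeta_{k,i}\ge0$ such that
\begin{equation}\label{eq:induction}
|y_{k,i}|\le\zeta_{k,i},\qquad
|e_i(t)|\le e^{\omega_i\tau}\zeta_{k,i}\quad\text{for }t_k-\bar h\le t<t_k .
\end{equation}
By \eqref{eq:initial}, we can start with $\zeta_{0,i}=\Theta\|\phi\|_{\bar h}$.

Suppose that \eqref{eq:induction} holds for $k$. Fix $i$ and put $z=e^{\omega_i\tau}\zeta_{k,i}$. Let $Y=z$ on $[-\bar h,0)$, let $Y(0)=|v_{k,i}|$, and let
\[
\dot Y=\nu_iY+b_iq_0\max\{Y,z\}\ \text{ on }[0,\bar h],\qquad
\dot Y=\omega_iY\ \text{ on }[\bar h,\bar T].
\]
Then $Y\ge0$, and (i) shows that $Y$ is nondecreasing on $[0,\bar T]$. For any $h\in[0,\bar h]$ it follows that $Y(u-h)\le\max\{Y(u),z\}$ when $0\le u\le\bar h$, and $Y(u-h)\le Y(u)$ when $u\ge\bar h$. Lemma~\ref{lem:comparison} now gives $|e_i(t_k+u)|\le Y(u)$ for $0\le u<\tau+\Phi_k$. Define $\zeta_{k+1,i}:=Y(\bar\Phi)$. Then $|y_{k+1,i}|\le\zeta_{k+1,i}$ and
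\begin{equation}\label{eq:cycle}
|e_i(t)|\le Y(\bar T)=e^{\omega_i\tau}\zeta_{k+1,i},\qquad t_k\le t<t_{k+1}.
\end{equation}
Since $t_{k+1}-t_k>\bar h$, this proves \eqref{eq:induction} for $k+1$.

Next we estimate $\zeta_{k+1,i}$. On $[0,\bar h]$ put
\[
U(u):=\Lambda^{-1}E_ie^{-\nu_iu}Y(u),\qquad p(u):=\Lambda^{-1}b_iE_iq_0(u)e^{-\nu_iu}.
\]
The factor $\Lambda^{-1}E_ie^{-\nu_iu}$ is monotone in $u$. It is at least $1$ at $u=0$ by (ii), and at $u=\bar h$ it equals $\Lambda^{-1}e^{\omega_i(\bar T-\bar h)}\ge1$. Hence $Y\le U$, and
\[
\dot U=p\max\{Y,z\}\le p\max\{U,z\}.
\]
Moreover,
\[
\int_0^{\bar h}p=\frac{R_i}\Lambda<1,\qquad
U(0)=\frac{e^{\omega_i\tau}F_i|v_{k,i}|}{\Lambda},\qquad
U(\bar h)=\frac{e^{\omega_i\tau}\zeta_{k+1,i}}{\Lambda}.
\]
Apply Lemma~\ref{lem:storage} with $\vartheta=1-R_i/\Lambda$, and divide by $e^{2\omega_i\tau}F_i$. With $\Gamma_i:=F_i/(\Lambda-R_i)$, the result is
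\begin{equation}\label{eq:dissipation}
\frac{\zeta_{k+1,i}^2}{\Lambda^2F_i}\le\frac{\zeta_{k,i}^2}{F_i}
+\frac2\Lambda\Bigl(\Gamma_i|v_{k,i}|^2-|v_{k,i}|\,\zeta_{k,i}\Bigr).
\end{equation}

It remains to sum over the network. By \eqref{eq:Lambda}, $F^{1/2}M_kF^{1/2}\preceq\Lambda I_N-R$. Thus $M_k\preceq\Gamma^{-1}$ and $\lmax(\Gamma M_k)\le1$. Lemma~\ref{lem:sector} and \eqref{eq:induction} give
\[
\sum_i\Gamma_i|v_{k,i}|^2\le\langle v_k,y_k\rangle\le\sum_i|v_{k,i}|\,\zeta_{k,i}.
\]
By \eqref{eq:dissipation}, the quantity $W_k:=\sum_i\zeta_{k,i}^2/F_i$ satisfies $W_{k+1}\le\Lambda^2W_k$. For $t_k\le t<t_{k+1}$ we have $t-s_0\le(k+2)\bar T$, so \eqref{eq:cycle} yields
\[
|e_i(t)|\le e^{\omega_i\tau}\sqrt{F_iW_0}\,\Lambda^{k+1}
\le\Lambda^{-1}e^{\omega_i\tau}\sqrt{F_iW_0}\,\Lambda^{(t-s_0)/\bar T}.
\]
Here $W_0=\Theta^2\|\phi\|_{\bar h}^2\sum_iF_i^{-1}$. With \eqref{eq:initial}, this proves (b).

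In both cases of the final assertion, (i) holds and $E_i\ge1$. The assertion therefore follows from (a) and (b).
\end{proof}

\begin{remark}
For $N=1$, $\nu_1=0$, $\tau=0$, and $q_0\equiv1$, the multiplier is $(\bar m+b_1\bar h)e^{b_1(\bar T-\bar h)}$. This quantity appears in the sufficient condition of Berezansky and Braverman \cite[Theorem~3 and its corollary]{bb}, and the construction of $Y$ follows their one-interval comparison. The new step is \eqref{eq:dissipation}, which joins different nodes through switching matrices without loss.
\end{remark}

\begin{remark}
Theorem~\ref{thm:partial} determines how much cancellation is needed. Suppose that all $\nu_i\ge0$ and that $M_k=\mu_0(L_{r_k}+D)$ for finitely many connected graphs, with $D\ne0$. Some gain $\mu_0>0$ guarantees a rate if and only if $\max_iR_i<1$. In that case the gains that do so are exactly those with
\[
\mu_0\max_r\lmax\bigl(F(I_N-R)^{-1}(L_r+D)\bigr)<1 .
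\]
Since $R_i$ is linear in $q_0$, this applies equally to a shortened window and to a window that cancels a fixed fraction of the delayed channel.
\end{remark}

\subsection{Numerical Verification}

The decimal values below are rounded evaluations of the preceding formulas.

\begin{example}
Consider the five-follower network in the numerical example of \cite{wang}. It has diagonal follower matrices, $f=g=\tanh$, $K_i=1.2I_3$, $\bar h=0.1$, $\tau=\Phi_k=1$, and $\mu_k=0.05$. The graphs are a ring and a star centered at follower~3, and $D=\diag(1,0,0,0,0)$. We allow any measurable common delay in $[0,0.1]$ and any switching.

Each coordinate $j$ of the error satisfies \eqref{eq:scalar} with $\nu_i=(A_i-C_i)_{jj}-1.2$ and $b_i=(B_i)_{jj}$. The sufficiency proof uses only this inequality and the jump map, so it applies coordinatewise. Case (iii) of Theorem~\ref{thm:main}(c) holds, and \eqref{eq:series} gives
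\[
\bar G(1)\approx
\begin{cases}
\diag(0.850,\,0.713,\,0.620,\,0.758,\,0.651),&j=1,\\
\diag(0.597,\,0.817,\,0.616,\,0.579,\,0.747),&j=2,\\
\diag(0.633,\,0.520,\,0.793,\,0.712,\,0.666),&j=3.
\end{cases}
\]
The largest value of $\lmax(\bar G(1)(L_r+D))$ is about $3.84$, attained by the star with $j=3$. Hence
\[
\alpha^\star\approx-\tfrac12\ln(0.05\cdot3.84)\approx0.825 .
\]

This rate is exact for the nonlinear network itself. Take the leader $s\equiv0$ and histories $\varepsilon\phi$. As $\varepsilon\to0$, each coordinate of $e/\varepsilon$ converges on bounded intervals to a solution of \eqref{eq:linear}. Any estimate \eqref{eq:GE} therefore passes to the extremal linear solution.

The parameters chosen in \cite{wang} certify the rate $0.40$. Condition (S2) alone requires $\mu_k<0.198$ on the star, whereas the exact threshold for a constant gain is about $0.26$.

Now remove the window. Assumption~\ref{ass:nodes} also holds with $P=I_3$ and the larger constants $\nu_i=-0.15$, $b_i=0.15$. Then $E_i=F_i=e^{-0.015}$, $R_i=1-e^{-0.015}$, $\bar m\approx0.253$, and $\Lambda\approx0.264$. Theorem~\ref{thm:partial}(b) certifies the rate $0.66$ with no cancellation.
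\end{example}

\begin{example}
Use the distributed impulses \eqref{eq:distributed} with no window. Let $N=3$, $\mu_k=1/4$, and $D=\diag(2,0,0)$. The graph switches arbitrarily between the paths $1$--$2$--$3$ and $1$--$3$--$2$. Both matrices $L_r+D$ have eigenvalues $2$ and $2\pm\sqrt3$. Take $\nu_i=0$, $(b_1,b_2,b_3)=(1,0.1,0.1)$, $\bar h=0.1$, $\Omega\supset\Omega_{\rm c}$, and $\min\mathcal T>\bar h$.

The condition $\Lambda<1$ becomes $L_r+D\succ\diag(\delta_1,\delta_2,\delta_2)$, where $\delta_i=4(1+b_i\bar h-e^{-b_i(\bar T-\bar h)})$. Equivalently, $\delta_1<3$, $\delta_2<1$, and
\[
2-\delta_2-\frac1{3-\delta_1}-\frac1{1-\delta_2}>0 .
\]
The left side is about $0.014$ at $\bar T=0.40$ and about $-0.008$ at $\bar T=0.41$. The exact limit on the impulse interval thus lies between these two values.

If all $b_i$ are replaced by their maximum, then $\Lambda\approx1.033\,e^{\bar T-\bar h}>1$. By Theorem~\ref{thm:partial}(a), no test based only on these common constants can guarantee a rate for any $\bar T>\bar h$.
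\end{example}

\begin{example}\label{ex:failure}
Condition (ii) of Theorem~\ref{thm:partial} cannot be deleted. Let $N=4$, $n=1$, $q_0\equiv1$, $\bar h=\tau=1$, $\mathcal T=\{2\}$, $\Omega=[0,1]^4$, $\nu_i=-3$, and $b_i=3$. Let $\mathcal M$ consist of the two matrices $0.28(L_r+D)$, where $D=\diag(0.1,0,0,0)$ and the graphs are the paths $1$--$2$--$3$--$4$ and $3$--$4$--$1$--$2$. Then $\bar m\le0.28(2.1+\sqrt2)<1$. Condition (i) holds, and $\Lambda=1-e^{-3}+e^{-3}\bar m<1$.

In \eqref{eq:linear}, alternate the two paths. Give the two end nodes of the current path the delay $1$ on $[t_k,t_k+1)$, and set all delays to zero otherwise. Then
\[
y_{k+1,i}=
\begin{cases}
v_{k,i}&\text{at inner nodes},\\
e^{-3}v_{k,i}+(1-e^{-3})y_{k,i}&\text{at end nodes}.
\end{cases}
\]
In the variables $(-1)^iy_{k,i}$, both impulse matrices are nonnegative, and their inner rows have sums of at least $1.12$. Suppose that all four variables are at least $w>0$. After one cycle, the inner ones are at least $1.12w$ and the others are at least $0.95w$. The next cycle exchanges inner and end nodes, after which all four are at least $1.12\cdot0.95\,w>1.06w$. The error diverges.

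With the full window the same data give $\bar G_i\le1$, and Theorem~\ref{thm:main} guarantees synchronization.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For recovery-window control on switching undirected graphs, the worst-case synchronization rate over networks with given node constants is determined by a single cycle. The resulting criterion is necessary and sufficient for that class, and the underlying estimate recovers the theorem of \cite{wang} with a larger rate. With partial or no cancellation, the exact rate is $-\ln\Lambda/\bar T$ under the timing and growth hypotheses of Theorem~\ref{thm:partial}.

Three cases are left open. Directed graphs fall outside Lemma~\ref{lem:sector}. Without the full window, we have not treated delay bounds $\bar h\ge\min\mathcal T$. Finally, when the growth conditions fail, enlarging the constants $\nu_i$ still gives a sufficient test, but Example~\ref{ex:failure} shows that an exact criterion cannot in general be $\Lambda<1$.

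\begin{thebibliography}{99}
\bibitem{wang} Z. Wang, Andy: A mathematical agent for rigorous proof and autonomous research, arXiv:2608.15052 (2026).
\bibitem{bb} L. Berezansky, E. Braverman, Impulsive stabilization of linear delay differential equations, arXiv:funct-an/9502005 (1995).
\bibitem{lz} X. Liu, K. Zhang, Input-to-state stability of time-delay systems with delay-dependent impulses, arXiv:2206.03645.
\bibitem{zb} K. Zhang, E. Braverman, Time-delay systems with delayed impulses: A unified criterion on asymptotic stability, arXiv:2206.03631.
\bibitem{lh} B. Liu, D. J. Hill, Impulsive consensus for complex dynamical networks with nonidentical nodes and coupling time-delays, SIAM J. Control Optim. 49 (2011) 315--338.
\bibitem{he15} W. He, F. Qian, J. Lam, G. Chen, Q.-L. Han, J. Kurths, Quasi-synchronization of heterogeneous dynamic networks via distributed impulsive control: Error estimation, optimization and design, Automatica 62 (2015) 249--262.
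\bibitem{he17} W. He, G. Chen, Q.-L. Han, F. Qian, Network-based leader-following consensus of nonlinear multi-agent systems via distributed impulsive control, Inform. Sci. 380 (2017) 145--158.
\bibitem{asz} E. Astri, H. Saleem, K. Zhang, Event-triggered pinning impulsive control of complex networks with actuation delays: Stability analysis and Zeno-free conditions, arXiv:2608.24074 (2026).
\bibitem{bfp} C. Briat, F. Ferrante, C. Prieur, Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions, arXiv:2607.17260 (2026).
\bibitem{jb} R. M. Jungers, V. D. Blondel, On the finiteness property for rational matrices, Linear Algebra Appl. 428 (2008) 2283--2295.
\bibitem{pw} E. Plischke, F. Wirth, Duality results for the joint spectral radius and transient behavior, Linear Algebra Appl. 428 (2008) 2368--2384.
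\bibitem{willems} J. C. Willems, Dissipative dynamical systems. Part I: General theory, Arch. Rational Mech. Anal. 45 (1972) 321--351.
\end{thebibliography}

\end{document}
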